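\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\law}{\mathrm{law}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\cD}{\mathcal{D}}
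\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Fk}{F^{\mathrm{kick}}}
\newcommand{\Fs}{F^{\mathrm{swap}}}

\title{Hessian-Weighted Gradient Noise and Tight Runtimes\\
for Sampling Exponential-Family Posteriors from Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the posterior of an exponential-family model can be sampled to high accuracy, at an accelerated and dimension-free rate, by an algorithm which only simulates data from the model. It never evaluates the likelihood or its gradient. Suppose the prior is $\mu$-strongly logconcave, and the $n$ observations have bounded sufficient statistics with Gaussian widths $G_1,\dots,G_n$. Starting from a draw from the prior, the algorithm uses $\tilde O(n+\sum_j G_j/\sqrt\mu)$ single-observation simulations.\footnote{$\tilde O$ and $\tilde\Omega$ suppress logarithms of the displayed quantity and of the inverse total variation error.} We prove a lower bound matching this up to logarithms.

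There are two further consequences. First, Bayesian logistic regression with bounded rows and a standard Gaussian prior can be sampled in nearly input-sparsity time, for every design matrix. Second, there are softmax potentials with condition number $\kappa$ for which sampling takes $\tilde O(\sqrt\kappa)$ simulations while minimization takes $\tilde\Omega(\kappa)$. For this oracle, the quadratic gap between sampling and optimization suggested in \cite{LST20} exists, with the roles reversed. The analysis rests on a Hessian-weighted concentration inequality for simulated gradients, and on a dissipation argument which handles a cold start without exponentially small tail bounds.
\end{abstract}

\section{Introduction}

Many Bayesian models are built from exponential families. Examples include logistic and multinomial regression, models of choice and ranking, and Markov random fields. Their posteriors have the form $\pi\propto\exp(-f)$ on $\R^d$, where
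\begin{equation}\label{eq:f}
f(x)=g(x)+\sum_{j=1}^n A_j(x),\qquad A_j(x)=\log\int e^{\ip{a}{x}}\,d\nu_j(a).
\end{equation}
Here $e^{-g}$ is a known $\mu$-strongly logconcave prior and $A_j$ is the negative log-likelihood of observation $j$. The vector $a$ is the sufficient statistic of a possible outcome minus that of the observed one. We assume that $\nu_j$ is a probability measure with compact support $S_j$.

A basic operation on such a model is to simulate one observation. Given $(j,x)$, a \emph{simulation} returns an independent draw from
\[dP_{j,x}(a)=\exp\left(\ip{a}{x}-A_j(x)\right)d\nu_j(a).\]
In logistic regression this costs one inner product with one row of the data. In ``doubly intractable'' models, where $A_j$ cannot be computed, it is the usual form of access. A simulation is a stochastic gradient with a special property: its mean is $\nabla A_j(x)$, and its covariance is the Hessian $\nabla^2A_j(x)$. This paper determines how fast one can sample with such gradients.

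\subsection{Previous work}

Our starting point is the work of Lee, Shen, and Tian \cite{LST20}. They used the Hessian-weighted Poincar\'e inequality of \cite{BL76} to prove that $\norm{\nabla f}$ concentrates under $\pi$. From this they deduced that Metropolized Hamiltonian Monte Carlo (HMC) mixes in $\tilde O(\kappa d)$ steps, where $\kappa$ is the condition number of $f$. They also asked whether $\Omega(\kappa)$ queries are always necessary, which would make sampling quadratically harder than optimization.

With exact gradients, the upper bound has since improved to $\tilde O(\kappa\sqrt d)$ \cite{WSC22,AC24}, to $\tilde O(\kappa^{2/3}d^{1/3})$ \cite{CCRZ26}, and to $\tilde O(\sqrt\kappa\,d^{1/4})$ from a warm start \cite{CCLZ26a}. A warm start costs $\tilde O(\kappa^{7/6}d^{1/6})$ gradients \cite{CCLZ26b}. At $\kappa=2$ and constant accuracy, $d^{o(1)}$ queries suffice \cite{Ope26}. For sums of $n$ terms, $\tilde O(n+\kappa\sqrt{nd})$ exact queries to individual terms suffice \cite{LST21,CCDR26}.

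With light-tailed stochastic gradients of noise level $\sigma$, the bound of \cite{CCDR26} is $\tilde O(\kappa\sqrt d+\sigma^2/\mu)$. For general noise the term $\sigma^2/\mu$ is necessary \cite{CBL22,CCDR26}. Samplers designed for simulation access include auxiliary-variable methods \cite{MPRB06,MGM06} and piecewise deterministic processes with estimated gradients \cite{BVD18,BFR19,FKJD24}. We know of no accelerated cold-start bound for them.

For logistic regression, \cite{LSV18} obtained nearly linear time in the Wasserstein metric under incoherence and conditioning assumptions. There are also polynomial mixing bounds for data augmentation \cite{LZ24}, and complexity bounds for random designs \cite{CZ25}. For general designs, all of the guarantees we know require polynomially many passes over the data (Table~\ref{tab:passes}). In the setting of the table, the posterior \emph{mode} takes only logarithmically many passes \cite{SZ16,AQRY16}. These gaps lead to the following question.

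\begin{question}\label{q:main}
How many simulations are needed to sample the posterior \eqref{eq:f}?
\end{question}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm} & \textbf{Passes} & \textbf{Start}\\ \hline
Metropolized HMC \cite{LST20} & $nd$ & cold\\ \hline
MALA with an algorithmic warm start \cite{WSC22,AC24} & $nd^{1/2}$ & cold\\ \hline
Exact diffusion simulation \cite{CCRZ26} & $n^{2/3}d^{1/3}$ & cold\\ \hline
Finite-sum proximal sampler \cite{LST21} & $n^{1/2}d^{1/2}$ & cold\\ \hline
Proximal bouncy particle sampler \cite{CCLZ26a} & $n^{1/2}d^{1/4}$ & warm\\ \hline
This paper & $1$ & cold\\ \hline
\end{tabular}
\caption{High-accuracy guarantees for logistic regression with $n\ge d$ unit-norm rows and prior $\Nor(0,I_d)$, where $\kappa$ can be $\Theta(n)$. A pass is $n$ row accesses. Logarithms are omitted.}
\label{tab:passes}
\end{table}

\subsection{Our contribution}

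We answer Question~\ref{q:main} up to logarithms, in terms of upper bounds on the Gaussian widths,
\begin{equation}\label{eq:width}
G_j\ \ge\ \E\max_{a\in S_j}|\ip{a}{Z}|,\qquad Z\sim\Nor(0,I_d).
\end{equation}
If $S_j$ consists of $N$ vectors of norm at most $R$, one may take $G_j=R\sqrt{2\log(2N)}$.

Theorem~\ref{thm:main} gives a sampler with total variation error $\eps$ which uses
\[O\left(r\log^3\frac r\eps\right)\ \text{simulations},\qquad r=\sum_{j=1}^n\max\left\{1,\frac{3G_j}{\sqrt\mu}\right\}.\]
It starts from the prior, and needs neither a warm start nor the mode. The bound does not involve $d$, even in the logarithm. Theorem~\ref{thm:lower} shows that $\tilde\Omega(r)$ simulations are necessary whenever each $G_j/\sqrt\mu$ exceeds a constant. For a single term with polynomially many outcomes and noise at most $\sigma$, the rate is $\tilde O(1+\sigma/\sqrt\mu)$. This is the square root of what general stochastic gradients allow.

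With a Gaussian prior, the work between simulations is small. For logistic regression with rows $z_j$, the running time is
\[\tilde O\Big(d+\sum_j\nnz(z_j)\big(1+\norm{z_j}/\sqrt\mu\big)\Big),\]
where $\nnz$ counts nonzero entries (Corollary~\ref{cor:logistic}). The number of row accesses matches that of accelerated coordinate methods for finding the mode \cite{AQRY16}.

Theorem~\ref{thm:lower} also gives instances on which minimizing $f$ to constant additive error takes $\tilde\Omega(\kappa)$ simulations, while sampling takes $\tilde O(\sqrt\kappa)$. A separation in this direction was known for the dependence on accuracy \cite{CCDR26}; ours concerns the condition number.

\subsubsection{Hamiltonian dynamics with a table of simulations}

The algorithm stores one simulation $a_j$ for each observation, much as SAGA stores one gradient for each term \cite{DBL14}. It runs Hamiltonian dynamics with force $-\nabla g(x)-\sum_ja_j$. Suppose that $a_j$ is \emph{swapped} for a fresh simulation $b$ at rate $2\ip{v}{b-a_j}_+$, where $v$ is the velocity. A short calculation shows that this exactly compensates for the stale and noisy force.

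The noise does not spoil acceleration, because its cumulant generating function is the Bregman divergence of $A_j$. This Hessian-weighted concentration plays the part that \cite{BL76} plays in \cite{LST20}. It lets us use $a_j$ as a subgradient of $A_j$, at a price bounded by a relative entropy (Lemma~\ref{lem:conc}).

To convert this into convergence, we differentiate the squared Wasserstein distance to $\pi$ twice in time. This method is due to Lu \cite{Lu26}. Averaging the resulting inequality over a random integration time follows Mitra, Srinivasan, Wang, and Wibisono \cite{MSWW26}. Those works treat continuous dynamics with exact forces. We prove a version which allows velocity jumps, using an inequality of Fathi \cite{Fat18}.

\subsubsection{Cold start analysis}

\paragraph{The obstacle.} The swap rate must be capped near its typical size under $\pi$. From a cold start, it can be larger by a factor of $\sqrt d$. The same difficulty arises in \cite{LST20}, where gradient concentration is needed at failure probability $\kappa^{-\Theta(d)}$. Raising the cap that far would destroy our bound.

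\paragraph{Kicks.} We instead switch off swaps at high speeds and add a second move. A \emph{kick} replaces $a_j$ by $b$ and changes $v$ by $-\beta_j(b-a_j)$, subject to a Metropolis filter. It is a stochastic form of Hessian-driven damping \cite{AABR02}. We show that kicks dissipate at least twice the relative entropy created by the missing swaps, up to a negligible error. This holds however far the process is from equilibrium (Lemma~\ref{lem:entropy}).

\paragraph{Telescoping.} Kicks strong enough for this purpose exert a force which convexity alone does not control. We split their effect into two parts (Lemma~\ref{lem:kick}). A bounded part is charged to the dissipation. The remaining part is a time derivative, up to small errors.

\subsection{Discussion}

Our results concern bounded sufficient statistics and exact real arithmetic, and we have not optimized constants. Two questions remain open.

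\begin{question}
Can the Gaussian width of $S_j$ be replaced by its diameter? The two can differ substantially when there are exponentially many outcomes, and we use the width only for telescoping.
\end{question}

\begin{question}
Does a similar bound hold for families with unbounded statistics, such as Poisson regression?
\end{question}

\section{Preliminaries}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $y_+=\max\{y,0\}$, and $\clip_M$ for projection onto $[-M,M]$. Dots denote time derivatives. Differential entropy is $\ent$, relative entropy is $\mathrm{KL}$, and the quadratic Wasserstein distance is $W_2$.

We assume that $g$ is twice continuously differentiable with $\mu I_d\preceq\nabla^2g\preceq LI_d$ for some finite $L$, which enters none of the bounds. Rescaling $x$ reduces to $\mu=1$, and all proofs use this normalization. Fix $\eps\in(0,\frac12]$ and set
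\begin{equation}\label{eq:params}
\begin{gathered}
r_j=\max\{1,3G_j\},\qquad r=\sum_jr_j,\qquad \Lambda=\left\lceil100+4\log\frac r\eps\right\rceil,\qquad \eps_0=10^6re^{-\Lambda},\\
M_j=r_j\Lambda,\qquad \beta_j=\frac1{1000M_j},\qquad B_j=\frac{12}{\beta_j}.
\end{gathered}
\end{equation}
Since $\E|\ip aZ|=\sqrt{2/\pi}\norm a$, every $a\in S_j$ has $\norm a\le r_j/2$. Hence $S_j$ has diameter at most $r_j$, and $A_j$ is $r_j$-Lipschitz.

If a random vector $Y$ has a density and finite second moments, $Y^*\sim\pi$ denotes its image under the optimal transport map to $\pi$. We use the standard facts that this map is the gradient of a convex function, that any such gradient defines an optimal coupling, and that the optimal coupling is unique and stable under $W_2$ convergence \cite{Vil03}. We also need three inequalities.

\begin{fact}[\cite{BGL14}]\label{fact:tal}
Let $\pi$ be $1$-strongly logconcave. Then $\frac12W_2^2(\rho,\pi)\le\KL\rho\pi$ for all $\rho$. Every $\ell$-Lipschitz $h$ satisfies $\log\E_\pi e^{h-\E_\pi h}\le\ell^2/2$ and $\mathrm{Var}_\pi[h]\le\ell^2$.
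\end{fact}

\begin{fact}[\cite{Har04}]\label{fact:harge}
If $X$ is $1$-strongly logconcave and $h$ is convex, then $\E h(X-\E X)\le\E h(Z)$ for $Z\sim\Nor(0,I_d)$.
\end{fact}

\begin{fact}[\cite{Fat18}]\label{fact:fathi}
If $\rho_1$ has mean zero, then $W_2^2(\rho_1,\rho_2)\le2\KL{\rho_1}{\Nor(0,I_d)}+2\KL{\rho_2}{\Nor(0,I_d)}$. Equivalently, for finite second moments, an optimal coupling $(Y_1,Y_2)$ satisfies
\[\E\ip{Y_1}{Y_2}\ge\ent(Y_1)+\ent(Y_2)-d\log(2\pi).\]
\end{fact}

\subsection{Algorithm}

The state is $(x,v,a)$, where $a=(a_1,\dots,a_n)\in\prod_jS_j$ is the table. Define the swap rate
\[s_j(w)=2w_+\left(1-e^{w/r_j-\Lambda}\right)_+\ \in\ [0,2M_j].\]
The sampler is Algorithm~\ref{alg:main}. We call each pass through its loop an \emph{epoch}. Between rings of the clocks, the motion depends only on the prior and the table, so it uses no simulations.

\begin{algorithm}[ht]
\caption{\texttt{TableHMC}}\label{alg:main}
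\begin{algorithmic}[1]
\State Draw $x$ from the prior, with density proportional to $e^{-g}$.
\For{$4\Lambda$ epochs}
\State Independently draw $v\sim\Nor(0,I_d)$ and $a_j\sim P_{j,x}$ for all $j$.
\State Draw $T\in[0,8\Lambda]$ with density proportional to $\lambda(t)=e^{-|t-4\Lambda|/4}$.
\State Give each $j$ an independent Poisson clock of rate $B_j+2M_j$.
\State For time $T$, follow $\dot x=v$, $\dot v=-\nabla g(x)-\sum_ja_j$, calling \texttt{Update}$(j)$ when clock $j$ rings.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Update}$(j)$}\label{alg:update}
\begin{algorithmic}[1]
\State Draw $b\sim P_{j,x}$. Set $\delta=b-a_j$ and $w=\ip v\delta$.
\State Set $\alpha=\min\left\{1,\exp\left(\frac12\norm v^2-\frac12\norm{v-\beta_j\delta}^2\right)\right\}$.
\State Draw $y$ uniformly from $[0,B_j+2M_j]$.
\If{$y\le s_j(w)$}
\State $a_j\gets b$. \Comment{swap}
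\ElsIf{$y\le s_j(w)+B_j\alpha$}
\State $a_j\gets b$ and $v\gets v-\beta_j\delta$. \Comment{kick}
\EndIf
\end{algorithmic}
\end{algorithm}

We measure progress against the distribution
\[d\Pi(x,v,a)=d\pi(x)\;d\Nor(0,I_d)(v)\;\prod_jdP_{j,x}(a_j).\]
Because swaps are capped, $\Pi$ is only approximately stationary. The error is of order $\eps_0$.

\section{Gradient concentration}

Let $\omega(z)=\min\{z^2,|z|\}$, which is $2$-Lipschitz. Our first lemma says that a table entry satisfies the subgradient inequality on average, with room to spare, if its law is close to that of a fresh simulation.

\begin{lemma}[Hessian-weighted concentration]\label{lem:conc}
For $x,y\in\R^d$, let $\zeta(a)=\ip a{y-x}-A_j(y)+A_j(x)$. Then for every distribution $Q$ on $S_j$,
\[\E_Q\left[\zeta+\tfrac18\omega(\zeta)\right]\le2\,\KL Q{P_{j,x}}.\]
\end{lemma}
\begin{proof}
We have $\log\cosh(z/2)\ge\omega(z)/16$. For $|z|\le1$ this follows from $\log\cosh y\ge y^2/2-y^4/12$, and convexity extends it to $|z|\ge1$. Therefore
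\[\exp\left(\tfrac12\zeta+\tfrac1{16}\omega(\zeta)\right)\le\tfrac12\left(1+e^\zeta\right).\]
Since $e^\zeta=dP_{j,y}/dP_{j,x}$, the right side has mean $1$ under $P_{j,x}$. Now apply the variational inequality $\E_Qh\le\KL QP+\log\E_Pe^h$.
\end{proof}

The second lemma is the only place where the width, rather than the diameter, is used. Let $\bar x$ be the mean of $\pi$, and define
\[u_j(a,x)=\ip a{x-\bar x}-A_j(x)+A_j(\bar x),\qquad \osc_j(x)=\max_{a,b\in S_j}\ip{a-b}{x-\bar x}.\]

\begin{lemma}\label{lem:osc}
For all $a\in S_j$ and $x\in\R^d$, $|u_j(a,x)|\le\osc_j(x)$. Moreover,
\[\E_\pi[\osc_j]\le r_j,\qquad \E_\pi(\osc_j-M_j)_+\le4r_je^{-\Lambda}.\]
\end{lemma}
\begin{proof}
The first claim holds because $A_j(x)-A_j(\bar x)$ lies between the minimum and the maximum of $\ip b{x-\bar x}$ over $b\in S_j$. The function $z\mapsto\osc_j(\bar x+z)$ is convex and $r_j$-Lipschitz, and its Gaussian mean is at most $2G_j\le2r_j/3$. Facts~\ref{fact:harge} and~\ref{fact:tal} give $\E_\pi[\osc_j]\le r_j$ and $\E_\pi e^{\osc_j/r_j}\le e^{2/3+1/2}\le4$. Finally, $(\osc_j-M_j)_+\le r_je^{\osc_j/r_j-\Lambda}$.
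\end{proof}

\section{Mixing time bounds via entropy dissipation}

We first show that one epoch reduces relative entropy by a constant factor, and then iterate.

\subsection{Contraction in one epoch}\label{ssec:epoch}

In this subsection and in the appendices, each $S_j$ is finite. This restriction is removed in Section~\ref{ssec:high}. Densities on the state space are taken with respect to Lebesgue measure in $(x,v)$ and counting measure in $a$. We call a density on $\R^d$ or on the state space \emph{regular} if it is continuous and lies between $C^{-1}e^{-C\norm z^2}$ and $Ce^{-\norm z/C}$ for some $C$. Here $z$ is $x$ or $(x,v)$, respectively.

Let $(X,V,a)$ be the state at time $t\ge0$ of the process run in one epoch, where the initial position has a regular density. We usually omit the time index. Define
\[H(t)=\KL{\law(X,V,a)}\Pi,\qquad K(t)=\KL{\law(X)}\pi,\qquad \phi(t)=\tfrac12W_2^2(\law(X),\pi).\]
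Then $H(0)=K(0)$ and $\phi\le K\le H$. Also let
\[K_v=\E\,\KL{\law(V\mid X)}{\Nor(0,I_d)},\qquad K_j=\E\,\KL{\law(a_j\mid X)}{P_{j,X}}.\]
Given $x$, the distribution $\Pi$ is a product. The chain rule therefore yields
\begin{equation}\label{eq:chain}
K_v+\sum_jK_j\le H-K.
\end{equation}

In an expectation involving the index $j$, $b\sim P_{j,X}$ is an additional fresh simulation, and $\delta,w,\alpha$ are as in Algorithm~\ref{alg:update}. A hat means that $a_j$ is replaced by $b$. In particular,
\[\zeta_j=\ip{a_j}{X^*-X}-A_j(X^*)+A_j(X),\qquad \hat\zeta_j=\zeta_j+\ip\delta{X^*-X}.\]
Let $F$ be the density of $\law(X,V,a)$ with respect to $\Pi$, evaluated at the current state. Let $\Fs$ and $\Fk$ be its values at the states produced by a swap and by a kick. We use two measures of dissipation,
\[\cD_j=B_j\,\E\left[\alpha\log\frac F{\Fk}\right],\qquad \cW_j=\E\left[|w|\,\one\{\beta_jw\le-1\}\right].\]
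Both are nonnegative; for $\cD_j$, see \eqref{eq:D}. The next three lemmas are proved in Appendices~\ref{app:entropy}, \ref{app:accel}, and~\ref{app:kick}.

\begin{lemma}[Entropy dissipation]\label{lem:entropy}
$H$ is continuously differentiable, and
\[\dot H\le-\sum_j\left(\tfrac12\cD_j+\tfrac14\cW_j\right)+\tfrac12\eps_0.\]
\end{lemma}

\begin{lemma}[Acceleration of the transport cost]\label{lem:accel}
On each bounded interval, $\phi(t)-Ct^2$ is continuous and concave for some $C$. For almost every $t$, we have $|\dot\phi|\le H$ and
\[\ddot\phi\le2K_v-K+\sum_j\E\left[\zeta_j+12\alpha(\hat\zeta_j-\zeta_j)\right].\]
\end{lemma}

\begin{lemma}[Telescoping the kicks]\label{lem:kick}
There are locally absolutely continuous functions $\Theta_j(t)$, with $|\Theta_j|\le1+H$, such that for almost every $t$,
\[12\,\E\left[\alpha(\hat\zeta_j-\zeta_j)\right]+\dot\Theta_j+|\Theta_j|\le\tfrac18\E\,\omega(\zeta_j)+\tfrac12\cD_j+\tfrac14\cW_j+100r_je^{-\Lambda}.\]
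\end{lemma}

\begin{proposition}\label{prop:epoch}
If an epoch starts from a regular density $\rho$, then it ends with a regular density $\rho^+$, and
\[\KL{\rho^+}\pi\le\tfrac34\KL\rho\pi+7\Lambda\eps_0.\]
\end{proposition}
\begin{proof}
Regularity is shown in Lemma~\ref{lem:regular}. Since $X^*$ is a function of $X$, applying Lemma~\ref{lem:conc} conditionally on $X$ gives $\E[\zeta_j+\frac18\omega(\zeta_j)]\le2K_j$. Let $\Theta=\sum_j\Theta_j$ and $\Psi=\dot\phi+\Theta+H$. Adding the three lemmas and using \eqref{eq:chain}, we obtain
\begin{equation}\label{eq:key}
\dot\Psi+|\Theta|\le2H-3K+\eps_0.
\end{equation}
By the concavity in Lemma~\ref{lem:accel}, the singular part of $\ddot\phi$ is nonpositive. Thus \eqref{eq:key} holds as an inequality between measures.

On $[0,8\Lambda]$, Lemma~\ref{lem:entropy} gives $H\le\bar H:=K(0)+8\Lambda\eps_0$. Consequently $|\Psi|\le(n+2)(\bar H+1)$. The weight $\lambda$ from Algorithm~\ref{alg:main} equals $e^{-\Lambda}$ at both endpoints. Multiplying \eqref{eq:key} by $\lambda$ and integrating by parts on $[0,8\Lambda]$,
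\[3\int\lambda K\le(2\bar H+\eps_0)\int\lambda-\int\lambda|\Theta|+\int\dot\lambda\Psi+2(n+2)e^{-\Lambda}(\bar H+1).\]
We have $\dot\lambda=\lambda/4$ before time $4\Lambda$, and $\dot\lambda=-\lambda/4$ afterwards. Hence
\[\int\dot\lambda\Theta\le\int\lambda|\Theta|,\qquad \int\dot\lambda H\le\bar H,\qquad \int\dot\lambda\dot\phi\le\tfrac12\phi(4\Lambda)\le\tfrac12\bar H.\]
For the last bound, integrate by parts on each half of the interval and use $\phi\ge0$. Also $\int\lambda\ge7.9$, and $2(n+2)e^{-\Lambda}\le6re^{-\Lambda}\le\min\{\eps_0,0.1\}$. By convexity of relative entropy,
\[3\,\KL{\rho^+}\pi\le\frac{3\int\lambda K}{\int\lambda}\le\left(2+\frac{1.6}{7.9}\right)\bar H+2\eps_0\le\frac94\bar H+2\eps_0.\]
Substituting the definition of $\bar H$ proves the claim.
\end{proof}

\subsection{High-accuracy sampling}\label{ssec:high}

\begin{theorem}[Sampling from simulations]\label{thm:main}
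Let $f$ be as in \eqref{eq:f}, let $\eps\in(0,\frac12]$, and let $r=\sum_j\max\{1,3G_j/\sqrt\mu\}$. Given $g$, $\mu$, and bounds $G_j$ satisfying \eqref{eq:width}, one can produce a point whose law is within total variation distance $\eps$ of $\pi\propto e^{-f}$ using at most
\[O\left(r\log^3\frac r\eps\right)\]
simulations, with no other access to $A_1,\dots,A_n$.
\end{theorem}
\begin{proof}
First suppose that the supports are finite. The prior $\rho_0$ is regular. The function $A=\sum_jA_j$ is $r$-Lipschitz, so Fact~\ref{fact:tal} applied to $\rho_0$ gives
\[\KL{\rho_0}\pi=\E_{\rho_0}A+\log\E_{\rho_0}e^{-A}\le r^2/2.\]
By Proposition~\ref{prop:epoch} and \eqref{eq:params}, the output law $\rho$ of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:final}
\KL\rho\pi\le\left(\tfrac34\right)^{4\Lambda}\frac{r^2}2+28\Lambda\eps_0\le\frac{\eps^2}2.
\end{equation}

For compact supports, choose finitely supported measures on $S_j$ converging weakly to $\nu_j$. The same bounds $G_j$ apply to them. The law $P_{j,x}$ is jointly weakly continuous in $(\nu_j,x)$, and the flow and the move probabilities are continuous in the state. Given the integration times and the clocks, the algorithm is a finite composition of such steps. Hence the output laws converge weakly. The targets converge by dominated convergence, because $|A_j(x)|\le r_j\norm x$. Relative entropy is jointly lower semicontinuous, so \eqref{eq:final} holds in the limit.

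Pinsker's inequality now bounds the total variation error by $\eps/2$. Filling the tables takes $4\Lambda n$ simulations. The number of rings is dominated by a Poisson variable with mean $N=32\Lambda^2\sum_j(B_j+2M_j)=O(r\Lambda^3)$. If we halt the algorithm after $2N$ rings, the error increases by at most $e^{-N/3}\le\eps/2$.
\end{proof}

In the next statement, real arithmetic, elementary functions, and draws of uniform or Gaussian scalars have unit cost.

\begin{corollary}[Logistic regression]\label{cor:logistic}
Let $z_1,\dots,z_n\in\R^d$ be nonzero, let $y_j\in\{\pm1\}$, and let
\[f(x)=\frac\mu2\norm x^2+\sum_j\log\left(1+e^{-y_j\ip{z_j}x}\right).\]
With $\ell=\log\big(\eps^{-1}\sum_j(1+\norm{z_j}/\sqrt\mu)\big)$, one can sample $\pi$ to total variation error $\eps$ in expected time
\[O\Big(d\ell+\ell^3\sum_j\nnz(z_j)\big(1+\norm{z_j}/\sqrt\mu\big)\Big).\]
\end{corollary}
\begin{proof}
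Up to an additive constant, this is \eqref{eq:f} with $\nu_j$ uniform on $\{0,-y_jz_j\}$, so we may take $G_j=\norm{z_j}$. Rescale to $\mu=1$ and maintain $c=\sum_ja_j$. Between rings, each coordinate solves $\ddot x_i=-(x_i+c_i)$, which has a closed form. We store $(x_i,v_i,c_i)$ with a time stamp, and advance it only when it is needed. A ring of clock $j$ reads and changes only coordinates in the support of $z_j$, so it costs $O(\nnz(z_j))$. The next ring is drawn in constant time from an alias table. Starting and finishing an epoch costs $O(d+\sum_j\nnz(z_j))$. Finally, clock $j$ rings $O(r_j\Lambda^3)$ times in expectation.
\end{proof}

\section{Simulation lower bounds}

We now show that Theorem~\ref{thm:main} is tight up to logarithms, and that minimization can be quadratically harder. We take $g(x)=\frac12\norm x^2$; other values of $\mu$ follow by rescaling. Algorithms may be randomized and adaptive, and we count their worst-case number of simulations.

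\begin{theorem}\label{thm:lower}
The following hold as $G$ and $R$ grow.
\begin{enumerate}
\item Let $G_1,\dots,G_n\ge30$ have sum $G$. Sampling to total variation error $\frac14$ on all instances satisfying \eqref{eq:width} requires $\Omega(G/\log^{3/2}G)$ simulations.
\item There is a family of instances with $n=1$ and condition number at most $1+R^2$, on which sampling to error $\eps$ takes $O(R\log^{7/2}(R/\eps))$ simulations. On the same family, finding $x$ with $f(x)\le\min f+1$ with probability $\frac12$ requires $\Omega(R^2/\log R)$ simulations.
\end{enumerate}
\end{theorem}

\begin{proof}
Partition the $d$ coordinates into blocks $I_j$ of sizes $k_j$. For hidden signs $\sigma\in\{\pm1\}^d$, let $\nu_j$ be uniform on $\{R_j\sigma_ie_i:i\in I_j\}$, so that
\[A_j(x)=\log\Big(\frac1{k_j}\sum_{i\in I_j}e^{R_j\sigma_ix_i}\Big).\]
Call $x$ \emph{aligned} if $\sigma_ix_i\ge0$ for at most $d/4$ indices $i$.

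Let $\sigma$ be uniform. By Hoeffding's inequality, any fixed $x$ is aligned with probability at most $e^{-d/8}$. Each simulation has at most $2d$ possible answers. Once the random seed of an algorithm with $q$ simulations is fixed, its output therefore lies in a set of at most $(2d)^q$ points which does not depend on $\sigma$. By a union bound, producing an aligned point with probability $\frac12$ requires
\begin{equation}\label{eq:count}
q\ge\frac{d/8-\log2}{\log(2d)}.
\end{equation}

For the first claim, take $R_j=G_j/\sqrt{2\log(2G_j)}\ge8$ and $k_j=\lfloor R_j/8\rfloor$. Then \eqref{eq:width} holds, and $G\ge d=\Omega(G/\sqrt{\log G})$. The identity $\E_\pi\nabla f=0$ and symmetry within each block give $\E_\pi[\sigma_ix_i]=-R_j/k_j\le-8$ for $i\in I_j$. By Fact~\ref{fact:tal} and Chebyshev's inequality, $\pi(\sigma_ix_i\ge0)\le\frac1{64}$. By Markov's inequality, a draw from $\pi$ is aligned with probability at least $\frac{15}{16}$. The output of a sampler with error $\frac14$ is thus aligned with probability above $\frac12$, and \eqref{eq:count} applies.

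For the second claim, take one block with $R_1=R$ and $d=\lfloor R^2/8\rfloor$. Then $\nabla^2A_1\preceq R^2I_d$. Theorem~\ref{thm:main} with $G_1=R\sqrt{2\log(2d)}$ gives the sampling bound. Evaluating $f$ at $-R\sigma/d$ shows that $\min f\le-R^2/(2d)\le-4$. If $f(x)\le\min f+1$, then $A_1(x)\le-3$. The fraction of indices with $\sigma_ix_i\ge0$ is at most $e^{A_1(x)}<\frac14$. So $x$ is aligned, and \eqref{eq:count} applies again.
\end{proof}

\appendix

\section{Regularity}

The appendices use the notation of Section~\ref{ssec:epoch}. Constants in this section may depend on the instance and on a bounded time interval. They do not enter the final bounds.

\begin{lemma}\label{lem:regular}
On a bounded time interval, $\sup_t\norm{(X_t,V_t)}$ has all moments, and the state has a density $\rho_t$ which is regular uniformly in $t$. The position at the end of an epoch has a regular density. The function $H$ is continuously differentiable, with
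\begin{equation}\label{eq:Hdot}
\dot H=\sum_j\left(\E\left[2w+s_j(w)\log\frac{\Fs}F\right]-\cD_j\right).
\end{equation}
\end{lemma}
\begin{proof}
For $z=(x,v)$, let $N(z)=(1+2(g(x)-\min g)+\norm v^2)^{1/2}$, which is comparable to $1+\norm z$. The flow preserves Lebesgue measure and changes $N$ at rate at most $r$. A ring changes $N$ by at most $1$, and the number of rings is Poisson. This proves the moment bound.

The initial density of the state is regular, since $\nu_j(a_j)e^{-r_j\norm x}\le P_{j,x}(a_j)\le1$. A ring acts on densities as a finite sum of bounded velocity shifts and table changes, with bounded continuous coefficients. For small $c>0$, both this operator and the flow are bounded in the norm $\sup e^{cN}|\rho|$. So the expansion of $\rho_t$ by the number of rings converges in this norm. This gives joint continuity in time and state, and the upper bound on $\rho_t$. The term with no rings gives the lower bound. These properties survive integration over $v$, $a$, and the time $T$.

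The negative log-density of $\Pi$ is, up to a constant,
\[U(x,v,a)=g(x)+\tfrac12\norm v^2+\sum_j\left(2A_j(x)-\ip{a_j}x\right).\]
Its derivative along the flow is $\sum_j2\ip v{\nabla A_j(x)-a_j}$, which has expectation $\sum_j\E[2w]$. Let $J$ be the generator of the swaps and kicks. By the expansion above, the derivative of $\rho_t$ along a flow line is $J^*\rho_t$.

Write $H=\int\rho_t(\log\rho_t+U)+\mathrm{const}$ in coordinates which move with the flow. We may differentiate under the integral, because $\rho_t$ and $J^*\rho_t$ decay exponentially and the other factors grow at most quadratically. Since $\int J^*\rho_t=0$, the result is $\dot H=\sum_j\E[2w]+\E[J\log F]$. This is \eqref{eq:Hdot}.
\end{proof}

\section{Entropy dissipation}\label{app:entropy}

Fix $j$ and write $\beta,B,M,s,\cD,\cW$ for the quantities with that index. We first pair each kick with its reversal. Let
\[p(x,v,a,b)=\rho_t(x,v,a)P_{j,x}(b),\qquad \theta=\tfrac12\beta\norm\delta^2,\qquad m=w-\theta.\]
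Then $\frac12\norm v^2-\frac12\norm{v-\beta\delta}^2=\beta m$, so $\alpha=\min\{1,e^{\beta m}\}$.

Let $\iota$ be the map which exchanges $a_j$ with $b$ and sends $v$ to $v-\beta\delta$. It is a measure-preserving involution. It fixes $x$ and $\theta$, and negates $m$. Set
\[\tilde p=p\circ\iota,\qquad q=e^{-\beta m}\tilde p,\qquad\text{so that}\qquad \Fk/F=q/p.\]
The set $\{m=0\}$ is null except where $\delta=0$, and the points with $\delta=0$ contribute nothing below. Folding $\{m<0\}$ onto $\{m>0\}$ by $\iota$ gives, for any function $h$ of $(x,a_j)$ with integrable values,
\begin{equation}\label{eq:D}
\cD=B\int_{m>0}(p-q)\log\frac pq,\qquad \E\left[\alpha(\hat h-h)\right]=\int_{m>0}(p-q)(\hat h-h).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
The measure $d\Pi\,dP_{j,x}(b)$ is invariant under exchanging $a_j$ and $b$, and this exchange negates $w$. Using $\log y\le y-1$,
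\[\E\left[s(w)\log\frac{\Fs}F\right]\le\E[s(-w)-s(w)].\]
The $j$th term of \eqref{eq:Hdot} is therefore at most $\E\gamma(w)-\cD$, where $\gamma$ is the odd function
\[\gamma(w)=2w-s(w)+s(-w)=2w\min\left\{1,e^{|w|/r_j-\Lambda}\right\}.\]
If $\beta w\le-1$, then $\beta m\le-1$ and $|w|\le|m|$. Folding as above,
\[\E\gamma(w)+\tfrac14\cW\le\int_{m>0}I,\qquad I=p\,\gamma(m+\theta)-\tilde p\left(\gamma(m-\theta)-\tfrac m4\one\{\beta m\ge1\}\right).\]
We bound $I$ pointwise. Note that $2\theta\le\beta r_j^2\le r_j$.

\emph{Case $0<m\le8r_j$.} Here $\beta m<1$ and $|m\pm\theta|\le9r_j$, so $I\le18r_je^{9-\Lambda}(p+\tilde p)$.

\emph{Case $m>8r_j$.} On $[r_j,\infty)$, the function $\log\gamma$ is $(2/r_j)$-Lipschitz. Hence
\[\gamma(m-\theta)\ge e^{-2\beta r_j}\gamma(m+\theta)\ge e^{-\beta m/4}\gamma(m+\theta).\]
If $\beta m\ge1$, then $m-\theta\ge M$, so $\gamma(m-\theta)=2(m-\theta)\ge\frac74m$. In that case,
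\[\gamma(m-\theta)-\tfrac m4\ge\tfrac67\gamma(m-\theta)\ge e^{-\beta m/4}\gamma(m-\theta).\]
Whether or not $\beta m\ge1$, we conclude that
\[I\le\gamma(m+\theta)\left(p-e^{-\beta m/2}\tilde p\right)=\gamma(m+\theta)\left(p-e^{\beta m/2}q\right).\]
The right side is positive only if $\log(p/q)>\beta m/2$, and it is then at most $3m(p-q)$. Therefore
\[I\le\frac6\beta(p-q)\log\frac pq=\frac B2(p-q)\log\frac pq.\]

Since $\int_{m>0}(p+\tilde p)\le1$, the two cases and \eqref{eq:D} give
\[\E\gamma(w)+\tfrac14\cW\le\tfrac12\cD+18r_je^{9-\Lambda}.\]
Summing over $j$ and using $18e^9\le\frac12\cdot10^6$ finishes the proof.
\end{proof}

\section{Acceleration of the transport cost}\label{app:accel}

For a random vector $Y$, write $\Phi(Y)=\frac12W_2^2(\law(Y),\pi)$. We begin with motion in straight lines. Estimates of this type appear in \cite{Lu26,MSWW26}. The proof below requires no smoothness of densities or transport maps.

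\begin{lemma}\label{lem:free}
Suppose $(X,V)$ has finite second moments, and finite relative entropy with respect to $\pi\otimes\Nor(0,I_d)$. Then, as $s\downarrow0$,
\[\Phi(X+sV)\le\Phi(X)+s\,\E\ip V{X-X^*}+\frac{s^2}2\left(2K_v+\ent(X)-\ent(\pi)\right)+o(s^2).\]
\end{lemma}
\begin{proof}
Let $\cT(Y)$ be the maximum of $\E\ip Y{Y'}$ over couplings with $Y'\sim\pi$. Then
\begin{equation}\label{eq:corr}
\Phi(Y)=\tfrac12\E\norm Y^2+\tfrac12\E_\pi\norm x^2-\cT(Y).
\end{equation}
Put $\bar V=\E[V\mid X]$ and $V^\circ=V-\bar V$. For $0\le\tau\le s$, let $Y_\tau=X+s\bar V+\tau V^\circ$. Coupling $Y_0$ with $X^*$ gives
\begin{equation}\label{eq:mean}
\cT(Y_0)\ge\cT(X)+s\,\E\ip V{X^*}.
\end{equation}
For $\tau>0$, the vector $Y_\tau$ has a density. The inequality $\cT(Y_{\tau'})\ge\E\ip{Y_{\tau'}}{Y_\tau^*}$ shows that $\E\ip{V^\circ}{Y_\tau^*}$ is a subgradient of the continuous function $\tau\mapsto\cT(Y_\tau)$. This function is thus convex, and is the integral of these subgradients.

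Given $X$, the vector $V^\circ$ is centered, and $Y_\tau^*/\tau$ is the gradient of a convex function of $V^\circ$. The pair is therefore an optimal coupling of its conditional marginals. Fact~\ref{fact:fathi} gives
\[\tau^{-1}\E\ip{V^\circ}{Y_\tau^*}\ge\ent(V\mid X)+\ent(Y_\tau^*\mid X)-d\log\tau-d\log(2\pi).\]
Since $Y_\tau^*$ is a function of $Y_\tau$, its mutual information with $X$ is at most that of $Y_\tau$. That is,
\[\ent(\pi)-\ent(Y_\tau^*\mid X)\le\ent(Y_\tau)-\ent(V\mid X)-d\log\tau.\]
Also $2\ent(V\mid X)-d\log(2\pi)=\E\norm V^2-2K_v$. Combining these three relations,
\[\E\ip{V^\circ}{Y_\tau^*}\ge\tau\left(\E\norm V^2-2K_v+\ent(\pi)-\ent(Y_\tau)\right).\]
Entropy is upper semicontinuous under $L^2$ convergence, because relative entropy to a Gaussian is lower semicontinuous. So $\ent(Y_\tau)\le\ent(X)+o(1)$ as $s\downarrow0$, uniformly in $\tau\le s$. Integrate over $\tau\in[0,s]$, add \eqref{eq:mean}, and substitute into \eqref{eq:corr} with $Y=Y_s=X+sV$.
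\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accel}]
Let $\cF_t$ be the history of the process. Since $\beta_jB_j=12$, the mean acceleration is
\[\Gamma_t=-\nabla g(X)-\sum_ja_j-12\sum_j\E[\alpha\delta\mid\cF_t].\]
The process $V_t-\int_0^t\Gamma$ is a martingale with bounded jumps, occurring at a bounded rate. By Lemma~\ref{lem:regular}, both $V_t$ and $\Gamma_t$ are continuous in $L^2$. For $s>0$, write $X_{t+s}=X_t+sV_t+\Delta_s$. Then
\begin{equation}\label{eq:rem}
\E\norm{\Delta_s}^2=O(s^3),\qquad \E[\Delta_s\mid\cF_t]=\tfrac12s^2\Gamma_t+o(s^2)\ \text{ in }L^2,
\end{equation}
uniformly for bounded $t$.

\emph{Concavity.} The function $s\mapsto\frac12\E\norm{X_{t+s}-X_t^*}^2$ bounds $\phi(t+s)$ from above for both signs of $s$, with equality at $s=0$. Its derivative at $0$ is $c(t)=\E\ip{V_t}{X_t-X_t^*}$. By \eqref{eq:rem}, there is a constant $C$ such that
\[\phi(t+s)\le\phi(t)+c(t)s+(C-1)s^2\quad\text{for small }s>0.\]
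Suppose the continuous function $\phi(t)-Ct^2$ were not concave. After subtracting a linear function, it would have an interior local minimum. The differentiable upper bound forces the first-order term to vanish at that point. The last display then contradicts minimality.

So $\phi$ is twice differentiable almost everywhere, and $\dot\phi=c$ at such points. Moreover,
\[|c|\le\tfrac12\E\norm{\E[V\mid X]}^2+\phi\le K_v+K\le H.\]

\emph{The second derivative.} Let $Y_s=X_t+sV_t$. By stability of optimal couplings, $(X_t,Y_s^*)$ converges in law to $(X_t,X_t^*)$ as $s\downarrow0$. Since $X_t^*$ is a function of $X_t$, and every $Y_s^*$ has law $\pi$, it follows that $Y_s^*\to X_t^*$ in $L^2$. Couple $X_{t+s}$ with the $\cF_t$-measurable vector $Y_s^*$. By \eqref{eq:rem},
\[\phi(t+s)\le\Phi(Y_s)+\tfrac12s^2\,\E\ip{\Gamma_t}{X_t-X_t^*}+o(s^2).\]
Lemma~\ref{lem:free} now shows that, almost everywhere,
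\[\ddot\phi\le2K_v+\ent(X)-\ent(\pi)+\E\ip\Gamma{X-X^*}.\]
By convexity of $g$ and the definition of $\zeta_j$,
\[\E\ip\Gamma{X-X^*}\le\E f(X^*)-\E f(X)+\sum_j\E\left[\zeta_j+12\alpha(\hat\zeta_j-\zeta_j)\right].\]
The lemma follows, because $\ent(X)-\ent(\pi)+\E f(X^*)-\E f(X)=-K$.
\end{proof}

\section{Telescoping the kicks}\label{app:kick}

\begin{proof}[Proof of Lemma~\ref{lem:kick}]
Fix $j$ and keep the notation of Appendix~\ref{app:entropy}. Let $u=u_j(a_j,X)$ and $u^*=u_j(a_j,X^*)$, so that $\zeta_j=u^*-u$. With $c=\beta M=10^{-3}$, define
\[\chi(u)=u-\clip_{2M}(u),\qquad \psi(u)=\chi(u)-c|\chi(u)|,\qquad \Theta_j=\beta\,\E\psi(u).\]
The function $\psi$ is Lipschitz and satisfies $|\psi|\le2|\chi|$. We take its derivative to be $0$ at the two corners, so that $0\le\psi'(u)\le2\cdot\one\{|u|>2M\}$. By Lemma~\ref{lem:osc} and Fact~\ref{fact:tal},
\[|\Theta_j|\le2\beta\,\E\left[\osc_j(X^*)+r_j\norm{X-X^*}\right]\le2\beta r_j\left(1+\sqrt{2H}\right)\le1+H.\]
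Along the flow, $\dot u=\ip V{a_j-\nabla A_j(X)}$, which is the conditional mean of $-w$. Only rings of clock $j$ make $u$ jump. Hence $\Theta_j$ is locally absolutely continuous, and for almost every $t$,
\begin{equation}\label{eq:thetadot}
\dot\Theta_j=-\beta\,\E[\psi'(u)w]+\E\left[(\beta s(w)+12\alpha)(\psi(\hat u)-\psi(u))\right].
\end{equation}

Next we decompose $\zeta_j$. Let
\[\zeta^\circ=\clip_M(u^*)-u,\qquad \xi=\clip_M(u^*)-\clip_{2M}(u),\qquad \eta=(\osc_j(X^*)-M)_+,\]
and put $\Omega=\E\,\omega(\zeta^\circ)$. For every value of the table entry, $|\zeta_j-\zeta^\circ|\le\eta$ and $|\xi|\le\min\{|\zeta^\circ|,3M\}$. If $|u|>2M$, then $|\zeta^\circ|\ge M+|\chi(u)|\ge1$. Therefore
\begin{equation}\label{eq:omega}
\E\xi^2\le3M\Omega,\qquad \E|\chi(u)|\le\Omega,\qquad \Pr[|u|>2M]\le\Omega/M.
\end{equation}
We have $\zeta^\circ+\psi(u)=\xi-c|\chi(u)|$. Together with \eqref{eq:thetadot}, this gives
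\[12\,\E\left[\alpha(\hat\zeta_j-\zeta_j)\right]+\dot\Theta_j\le24\,\E\eta+T_1+T_2+T_3,\]
where
\begin{align*}
T_1&=12\,\E\left[\alpha(\hat\xi-\xi)\right],\\
T_2&=12c\,\E\left[\alpha(|\chi(u)|-|\chi(\hat u)|)\right]+\beta\,\E\left[s(w)(\psi(\hat u)-\psi(u))\right],\\
T_3&=-\beta\,\E[\psi'(u)w].
\end{align*}

\emph{The bounded part.} Let $D=|\sqrt p-\sqrt q|$. Then $|p-q|$ is at most $2\sqrt p\,D+D^2$, and also at most $2\sqrt q\,D+D^2$. By Young's inequality and $|\xi|,|\hat\xi|\le3M$,
\[|p-q|\left(|\xi|+|\hat\xi|\right)\le1206MD^2+\frac{p\xi^2+q\hat\xi^2}{600M}.\]
We have $4D^2\le(p-q)\log(p/q)$. Since $q\le\tilde p$ on $\{m>0\}$, we also have $\int_{m>0}(p\xi^2+q\hat\xi^2)\le\E\xi^2$. By \eqref{eq:D}, \eqref{eq:omega}, and $12/B=\beta$,
\[T_1\le\frac{1206}4\beta M\,\cD+\frac{36}{600}\Omega\le\tfrac12\cD+0.06\,\Omega.\]

\emph{The swaps.} If $s(w)>0$, then $w>0$, so $\alpha\ge e^{-\beta\theta}\ge\frac12$. As $s\le2M$, it follows that $\beta s(w)\le4c\alpha$. The second term of $T_2$ is thus at most $8c\,\E[\alpha(|\chi(u)|+|\chi(\hat u)|)]$. The total coefficient of $|\chi(\hat u)|$ is negative, and so
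\[T_2\le20c\,\E|\chi(u)|\le0.02\,\Omega.\]

\emph{The flow.} We have $-\beta w\le1+\beta|w|\,\one\{\beta w\le-1\}$. Since $M\ge100$,
\[T_3\le2\Pr[|u|>2M]+2\beta\cW\le0.02\,\Omega+\tfrac14\cW.\]

Finally, $|\Theta_j|\le2\beta\Omega\le0.001\,\Omega$. The coefficients of $\Omega$ sum to less than $\frac18$. Since $\omega$ is $2$-Lipschitz, $\Omega\le\E\,\omega(\zeta_j)+2\,\E\eta$. The terms involving $\eta$ total at most $25\,\E\eta$, which is at most $100r_je^{-\Lambda}$ by Lemma~\ref{lem:osc}.
\end{proof}

\end{document}
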